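\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\allowdisplaybreaks

\title{When Is Beta Shapley Reproducible?\\ A Sharp Phase Transition Set by the Learning Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beta Shapley was introduced to make data values less noisy. We ask for which hyperparameters $(\alpha,\beta)$ it ranks two data points in the same way when the rest of the dataset is redrawn. The answer depends on the learning curve. Suppose that, on $j$ training points, either the expected excess risk of a bounded loss or the standard deviation of the utility is $O(j^{-\gamma})$. We prove that the normalized difference between two values has a limit depending only on the two points whenever
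\[
\beta<\gamma+\min(\alpha,1/2),
\]
and we give a counterexample for every other $(\alpha,\beta)$. No stability or smoothness is assumed. Thus Data Shapley converges for every learner with $\gamma>1/2$, and any choice $\beta<1/2\le\alpha$ works for every bounded utility. Above the threshold, we find the limit law for each learner that has a Gaussian scaling limit. For smooth empirical risk minimization, evaluated by its risk, the threshold is $\beta=3/2$. Beyond it, and for Data Banzhaf, the order of two points is asymptotically a fair coin flip. We also determine the exact worst-case noise of Data Shapley at every sample size.
\end{abstract}

\section{Introduction}

Data values are used to decide which training points to inspect, discard or pay for. These decisions treat the value as a property of the point. The value, however, is computed from one dataset, and the other members of that dataset are random. If a second draw of those members reverses the ranking, then the ranking says little about the points being compared.

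Data Shapley \citep{ghorbani2019,jia2019} averages the marginal contributions of a point uniformly over training set sizes. \citet{kwon2022} observed that contributions to large sets have a poor signal-to-noise ratio. They replaced the uniform weights by a two-parameter family, Beta$(\alpha,\beta)$-Shapley, and found that Beta$(16,1)$ performs well. Their variance analysis treats one cardinality $j=o(\sqrt n)$ at a time. It does not tell us which members of the family actually overcome the noise. That is the question of this paper: \emph{for which $(\alpha,\beta)$, and for which learners, does the ranking survive a redraw of the dataset?}

\paragraph{Our contributions}
We show that the family has a phase transition, located by the exponent $\gamma$ of the learning curve. We first bound the noise at every cardinality for an arbitrary learner, and compute the exact worst case for decreasing weights (Theorems~\ref{thm:l2} and~\ref{thm:l1}). These bounds give a law of large numbers in the region $\beta<\gamma+\min(\alpha,1/2)$, with a limit that does not depend on $\alpha$ (Theorem~\ref{thm:lln}). No point can be added to this region (Theorem~\ref{thm:sharp}). The transition also occurs for individual learners: we obtain the limit law and the limiting reproducibility above the threshold for any learner with a Gaussian scaling limit (Theorem~\ref{thm:chaos}). This yields the threshold $3/2$ for empirical risk minimization. It also yields a logistic regression problem in which Data Shapley and Beta$(16,1)$ are asymptotically pure noise (Section~\ref{s:examples}).

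\paragraph{Related works}
The closest results are two recent limit theorems for smooth utilities. \citet{tamine2026} consider smooth functions of an empirical mean embedding and show that the Shapley value is $c\log n/n+O(1/n)$, where $c$ is a first-order influence. When the gradient of the utility vanishes at the population, $c=0$ and the ranking is determined by their remainder. \citet{liu2026} prove that rescaled semivalues converge for smooth games $U_n(S)=\rho(n^{-1}\sum_{z\in S}g(z))$. There the learner trained on $S$ depends on the size $n$ of the full dataset, and every semivalue converges. We keep the original setting, in which the learner sees only $S$. Our law of large numbers needs no differentiability, and we determine where it stops holding.

\citet{ghorbani2020} remove sampling noise by taking the expectation over datasets, and \citet{covert2024} study how expected marginal contributions decay with cardinality. \citet{wu2024} study the asymptotic normality of a truncated estimator under $O(1/j)$ deletion stability. \citet{wang2024} ask whether the sign of a value survives resampling. They compare Chebyshev bounds for Shapley and leave-one-out values under monotonicity assumptions. The robustness results for Data Banzhaf and its weighted versions \citep{wang2023,li2023} concern a different noise, namely perturbations of the utility on a fixed dataset.

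We use the decomposition of \citet{hoeffding1948}, and we adapt the entropy proof by \citet{impagliazzo2014} of the level-one inequality \citep{talagrand1996,chang2002}. Gaussian chaos limits of symmetric statistics are classical; see \citet{dynkin1983}.

\section{Preliminaries}

Let $Z,Z',Z_1,Z_2,\dots$ be i.i.d.\ with distribution $P$ on a space $\mathcal Z$. A utility is a measurable function $U:\bigcup_{j\ge0}\mathcal Z^j\to\R$ that is symmetric in its arguments. We write $U_j=U(Z_1,\dots,Z_j)$ and assume $\sigma_j^2:=\mathrm{Var}(U_j)<\infty$. Any validation set is regarded as a fixed part of $U$, and any randomness of the training algorithm is averaged out.

For $n\ge3$ put $m=n-2$ and $\D=\{Z,Z',Z_1,\dots,Z_m\}$. The marginal contribution $\Delta_j(z)$ of $z\in\D$ is the average of $U(S\cup\{z\})-U(S)$ over the subsets $S\subseteq\D\setminus\{z\}$ of size $j-1$. A probability measure $\xi$ on $(0,1)$ defines the semivalue \citep{dubey1981}
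\[
\psi(z)=\sum_{j=1}^n\Delta_j(z)\int\binom{n-1}{j-1}t^{j-1}(1-t)^{n-j}\,d\xi(t).
\]
Beta$(\alpha,\beta)$-Shapley corresponds to $d\xi\propto t^{\beta-1}(1-t)^{\alpha-1}dt$ with $\alpha,\beta>0$. Data Shapley is Beta$(1,1)$, and Data Banzhaf corresponds to the point mass at $1/2$.

A ranking is determined by differences of values, so we study the \emph{gap} $G_n=\psi(Z)-\psi(Z')$. It has the standard representation \citep{jia2019,wang2023}
\begin{equation}\label{eq:gap}
G_n=\sum_{j=1}^{n-1}q_jG_{n,j},\qquad q_j=\int\binom m{j-1}t^{j-1}(1-t)^{m-j+1}\,d\xi(t),
\end{equation}
where $G_{n,j}$ is the average of $U(S\cup\{Z\})-U(S\cup\{Z'\})$ over the subsets $S\subseteq\{Z_1,\dots,Z_m\}$ of size $j-1$. The weights $q_j$ depend on $n$ and sum to one. For Beta Shapley,
\begin{equation}\label{eq:weights}
q_j=\frac{A_j(\beta)A_{n-j}(\alpha)}{A_{n-1}(\alpha+\beta)},\qquad
A_j(\beta):=\prod_{l=1}^{j-1}\Big(1+\frac{\beta-1}{l}\Big)\sim\frac{j^{\beta-1}}{\Gamma(\beta)}.
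\end{equation}
In particular $q_1\asymp n^{-\beta}$. We also set
\[
a_j(z)=\E\, U(z,Z_2,\dots,Z_j)-\E\, U_j,\qquad g_j=a_j(Z)-a_j(Z')=\E[G_{n,j}\mid Z,Z'].
\]

\begin{definition}[Reproducibility]
Let $\bar G_n=\E[G_n\mid Z,Z']$. The signal is $s_n=\|\bar G_n\|_2$ and the noise is $\nu_n=\|G_n-\bar G_n\|_2$. When they are not both zero, the reproducibility is $\rho_n=s_n^2/(s_n^2+\nu_n^2)$.
\end{definition}

The number $\rho_n$ is the correlation between $G_n$ and the gap of the same two points after $Z_1,\dots,Z_m$ have been redrawn. All norms average over the two points, so by exchangeability our statements describe a typical pair in the dataset.

\section{Sampling noise of marginal contributions}

The usual bound for a U-statistic with a bounded kernel of order $j$ gives noise of order $\sqrt{j/n}$. This is uninformative when $j$ is proportional to $n$, which is where Beta Shapley puts almost all its weight. We can do much better, because the point being valued is exchangeable with the others and can account for only its share of the variance of $U_j$.

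\begin{theorem}[Noise of an arbitrary learner]\label{thm:l2}
\textup{(i)} For every utility and every $1\le j\le n-1$,
\[
\|g_j\|_2\le\sigma_j\sqrt{2/j},\qquad \|G_{n,j}-g_j\|_2\le\frac{2\sigma_j}{\sqrt{n-j}}.
\]
\textup{(ii)} Let $\tau_j\ge0$ be such that $q_j\tau_j$ is nonincreasing on $2\le j\le n-1$. Over all $P$ and $U$ with $\sigma_j\le\tau_j$ for every $j$,
\[
\max\nu_n=\frac{2}{\sqrt{n-2}}\sum_{j=2}^{n-1}q_j\tau_j\sqrt{1-1/j}.
\]
\end{theorem}

The Beta weights are nonincreasing when $\alpha\ge1\ge\beta$. For these values, including Data Shapley, part (ii) with $\tau_j=1/2$ gives $\nu_n\le(n-2)^{-1/2}$ for every utility in $[0,1]$.

Learning theory usually bounds the mean of the excess risk and not its variance. Passing from the first to the second can halve the exponent. The next bound avoids that loss.

\begin{theorem}[A bound from the mean learning curve]\label{thm:l1}
Suppose $0\le U\le1$, $1\le j\le n-1$, and $\E|U_j-c|\le\mu$ for some $c\in[0,1]$ and $\mu\in(0,1]$. Then
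\[
\E|G_{n,j}|\le6\mu\sqrt{\log(4j/\mu)}\,\sqrt{\frac1j+\frac1{n-j}}.
\]
\end{theorem}

\section{Phase transition of Beta Shapley}

\subsection{Convergence below the threshold}

\begin{definition}[Learning exponent]\label{def:exp}
A utility has learning exponent $\gamma\ge0$ if at least one of the following holds.
\begin{enumerate}
\item[\textup{(a)}] $\sigma_j=O(j^{-\gamma})$.
\item[\textup{(b)}] $0\le U\le1$ and $\E|U_j-c_j|=O(j^{-\gamma})$ for some constants $c_j\in[0,1]$.
\end{enumerate}
\end{definition}

Every bounded utility has exponent $0$. When $c_j$ is the best attainable utility, condition (b) says that the expected excess risk is $O(j^{-\gamma})$.

\begin{theorem}[Law of large numbers]\label{thm:lln}
Suppose $U$ has learning exponent $\gamma$ and $\beta<\gamma+\min(\alpha,1/2)$. Then the series $\Phi_\beta=\sum_{j\ge1}A_j(\beta)a_j$ converges absolutely in $L^1(P)$, and Beta$(\alpha,\beta)$-Shapley satisfies
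\[
G_n/q_1\to\Phi_\beta(Z)-\Phi_\beta(Z')\quad\text{in }L^1.
\]
Under \textup{(a)}, the error in $L^2$ is $O(n^{-\kappa}\log n)$, where $\kappa=\min\{1/2,\ \gamma+\min(\alpha,1/2)-\beta\}$. For Data Shapley and $\gamma>1/2$, we also have
\begin{equation}\label{eq:shap}
n\psi(Z)-\{U(\D)-U(\emptyset)\}\to\sum_{j\ge1}a_j(Z)\quad\text{in }L^1.
\end{equation}
\end{theorem}

The limit determines a ranking only if it separates points. Call $Z$ and $Z'$ \emph{distinguishable} if $g_j\ne0$ for some $j$. If they are not, their expected gap is zero for every semivalue and every $n$. The next result shows that this is essentially the only source of ties.

\begin{proposition}\label{prop:ties}
Suppose $U$ has learning exponent $\gamma$. For all but countably many $\beta\in(0,\gamma+1/2)$, almost every distinguishable pair has $\Phi_\beta(Z)\ne\Phi_\beta(Z')$.
\end{proposition}

For such $\beta$ in the region of Theorem~\ref{thm:lln}, the probability that a pair is distinguishable and that a redraw changes its order tends to zero. If (a) holds and some $a_j$ is nonzero in $L^2(P)$, then also $\rho_n\to1$.

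\subsection{The limit law above the threshold}

The performance of many learners is asymptotically a function of a normalized sample mean. For these learners we can describe the other side of the transition.

\begin{definition}[Gaussian scaling limit]
Let $\gamma\ge0$. Let $\phi:\mathcal Z\to\R^d$ have mean zero and identity covariance, and put $X_j=j^{-1/2}\sum_{i\le j}\phi(Z_i)$. Let $F:\R^d\to\R$ be Borel and continuous almost everywhere. We say $U$ has scaling limit $(\gamma,\phi,F)$ if, for some constants $c_j$, the variables $V_j=j^\gamma(U_j-c_j)$ have uniformly integrable squares and $V_j-F(X_j)\to0$ in probability.
\end{definition}

Such a utility satisfies Definition~\ref{def:exp}(a), and $F$ is square integrable under $N(0,I_d)$. Write $\|\cdot\|$ for the Gaussian $L^2$ norm and $F=\sum_{k\ge0}F_k$ for the decomposition into Hermite polynomials of degree $k$. Let $X\sim N(0,I_d)$ be independent of $(Z,Z')$, and set
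\[
\delta=\phi(Z)-\phi(Z'),\qquad M_k=\int t^{k/2-\gamma-1}\,d\xi(t).
\]
We write $Y_n\rightsquigarrow Y$ if the bounded-Lipschitz distance between the conditional laws of $Y_n$ and $Y$ given $(Z,Z')$ tends to zero in probability.

\begin{theorem}[Limit law]\label{thm:chaos}
Suppose $U$ has scaling limit $(\gamma,\phi,F)$ and $I_\xi:=\int t^{-\gamma}(1-t)^{-1/2}d\xi(t)<\infty$. For Beta Shapley this means $\alpha>1/2$ and $\beta>\gamma$.
\begin{enumerate}
\item[\textup{(i)}] With $\Lambda F=\sum_{k\ge2}M_k\nabla F_k$,
\[
n^{\gamma+1/2}(G_n-\bar G_n)\rightsquigarrow\langle\delta,\Lambda F(X)\rangle,\qquad
n^{2\gamma+1}\nu_n^2\to2\sum_{k\ge2}kM_k^2\|F_k\|^2.
\]
\item[\textup{(ii)}] Suppose also that $M_1<\infty$, which for Beta Shapley means $\beta>\gamma+1/2$. Then $n^{\gamma+1/2}\bar G_n\to M_1\langle\delta,\nabla F_1\rangle$ in $L^2$. If $F(X)$ is not constant,
\begin{equation}\label{eq:rho}
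\rho_n\to\frac{M_1^2\|F_1\|^2}{\sum_{k\ge1}kM_k^2\|F_k\|^2}.
\end{equation}
\item[\textup{(iii)}] For Beta Shapley with $\beta=\gamma+1/2$, if $F_1\ne0$ then $\rho_n\to1$.
\end{enumerate}
\end{theorem}

All $M_k$ are positive. Hence, above the threshold, $\rho_n\to1$ if and only if $F$ is affine, and $\rho_n\to0$ if and only if $F_1=0$. Combined with Proposition~\ref{prop:ties}, this puts the transition exactly at $\beta=\gamma+1/2$ for every learner that has a nonaffine scaling limit and some nonzero $a_j$.

\begin{remark}
A statistic that is asymptotically linear in $L^2$ has $\gamma=1/2$ and affine $F$. This is the case of the influence-function limits of \citet{kwon2022} and \citet{tamine2026}. The condition $\beta\ge1$ in the formal subsampling theorem of \citet{kwon2022} is the instance $\gamma=1/2$ of our threshold. Their averaging argument is also the one we use for part \textup{(iii)}.
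\end{remark}

\subsection{Sharpness and the role of $\alpha$}

The region in Theorem~\ref{thm:lln} is exact, including its boundary and its dependence on $\alpha$.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $\gamma\ge0$, $\alpha>0$ and $\beta\ge\gamma+\min(\alpha,1/2)$, and let $P$ be uniform on $\{-1,1\}$. There are $\varepsilon>0$ and a utility with $0\le1-U_j\le j^{-\gamma}$ such that Beta$(\alpha,\beta)$-Shapley satisfies
\[
\E[G_n/q_1\mid Z=1,Z'=-1]=\varepsilon\ \text{ for all }n,\qquad
\liminf_{n\to\infty}\Prob(G_n<0\mid Z=1,Z'=-1)>0.
\]
\end{theorem}

In particular, no fixed $\alpha$ makes Beta$(\alpha,1)$ reproducible for all bounded utilities. One may instead let $\alpha$ grow with $n$, and the necessary growth can be determined.

\begin{proposition}\label{prop:alpha}
For Beta$(\alpha,1)$ with $\alpha\ge1$, every utility in $[0,1]$ has $\nu_n/q_1\le\sqrt{n-2}/\alpha$. There is a single such utility for which $s_n/q_1$ is a positive constant and $\nu_n/q_1\ge c\sqrt{n-2}/\alpha$ for all $n$ and $\alpha$, with $c>0$ absolute. For this utility and $\alpha=\alpha_n\ge1$, we have $\rho_n\to1$ if and only if $\alpha_n/\sqrt n\to\infty$.
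\end{proposition}

\section{Applications to standard learners}\label{s:examples}

Throughout this section $\alpha>1/2$ is fixed.

\subsection{Smooth empirical risk minimization}

Let $\Theta\subset\R^d$ be compact and convex. Let the loss $\ell(\theta,z)$ be convex and $C^3$ in $\theta$, with $\ell$ and its derivatives up to order three bounded on $\Theta\times\mathcal Z$. Assume that the risk $R(\theta)=\E\,\ell(\theta,Z)$ has an interior minimizer $\theta^*$, and that $H=\nabla^2R(\theta^*)$ and $\Sigma=\mathrm{Cov}(\nabla\ell(\theta^*,Z))$ are positive definite. For a fixed $\lambda\ge0$, let $\hat\theta_S$ minimize $\sum_{z\in S}\ell(\theta,z)+\lambda|\theta|^2$ over $\Theta$, with ties broken measurably and symmetrically. This covers linear and logistic regression on bounded data, whether or not the model is correct.

\begin{corollary}[The threshold $3/2$]\label{cor:erm}
Let $U(S)=-R(\hat\theta_S)$. If $\beta<3/2$, then $G_n/q_1\to\Phi_\beta(Z)-\Phi_\beta(Z')$ in $L^2$. If $\beta>3/2$, then $\rho_n\to0$ and
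\[
n^{3/2}G_n\rightsquigarrow-\frac{\alpha+\beta-1}{\beta-1}\,\big\langle\nabla\ell(\theta^*,Z)-\nabla\ell(\theta^*,Z'),\ H^{-1}\Sigma^{1/2}X\big\rangle.
\]
The last two conclusions also hold for Data Banzhaf, with the fraction replaced by $2$.
\end{corollary}

Given two points with different gradients, the limit is a nondegenerate centered Gaussian. Each of their two orders therefore has probability tending to $1/2$.

The mechanism is visible in closed form for estimating a zero mean with $U(S)=-(\text{mean of }S)^2$. With $\bar Z$ the mean of $Z_1,\dots,Z_m$,
\[
G_n=-(Z^2-Z'^2)\sum_j\frac{q_j}{j^2}-2(Z-Z')\bar Z\sum_jq_j\frac{j-1}{j^2}.
\]
For $1<\beta<2$ the two terms have orders $n^{-\beta}$ and $n^{-3/2}$. The first rewards points close to the true mean. The second rewards points that happen to offset the sampling error of this particular dataset.

In the label-noise experiment of \citet[Table 1]{kwon2022}, the three variants with $\beta=1$ have average F1-scores between $0.41$ and $0.46$, while those with $\beta=4$ and $\beta=16$ score $0.26$ and $0.23$. This agrees with the corollary, although their utility, accuracy on a finite validation set, is not the one treated here.

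\subsection{Classification accuracy}

Let $U$ be the population accuracy of an empirical error minimizer over a class of finite VC dimension. Its expected excess error over the best classifier in the class is $O(\sqrt{\log j/j})$, and it is $O(\log j/j)$ if the class contains a perfect classifier \citep[Chapter 12]{devroye1996}. Theorem~\ref{thm:lln} thus applies for every $\beta<1$ under any distribution. In the realizable case it applies for every $\beta<3/2$, including Data Shapley, however unstable the minimizer is.

Data Shapley itself can fail for a standard classifier. Let $x=(\cos\vartheta,\sin\vartheta)$ with $\vartheta$ uniform on $[0,2\pi)$, and let $y\in\{-1,1\}$ satisfy $\E[y\mid x]=\cos3\vartheta$. Fit logistic regression without an intercept as above, with $\Theta$ a ball centered at zero. Let $U$ be its population accuracy, with a zero score counted as half correct.

\begin{corollary}\label{cor:logistic}
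In this problem $\rho_n\to0$ for every $\beta>1/2$, and in particular for Data Shapley and Beta$(16,1)$. In contrast, $\rho_n\to1$ for all but countably many $\beta<1/2$.
\end{corollary}

The example is degenerate in that the population does not determine the direction of the fitted classifier. Its accuracy keeps fluctuating as the sample grows. The choice $\beta<1/2$ protects against this behavior without any knowledge of the learner.

\section{Concluding remarks}

The two hyperparameters of Beta Shapley have different roles. For fixed $\alpha\ge1/2$, the guarantee of reproducibility depends only on whether $\beta<\gamma+1/2$, and the limiting ranking in that range depends only on $\beta$. The range $\beta<1/2$, which works for every bounded utility, lies outside the values tested by \citet{kwon2022}.

Reproducibility has a price. Under condition (a), training sets larger than $J$ contribute only $O(J^{\beta-\gamma-1/2})$ to $\Phi_\beta$ in $L^2$, so the limit mostly describes how a point helps on small samples. We have not studied when that is the right target for a downstream task. At $\beta=\gamma+1/2$, Theorem~\ref{thm:sharp} settles the worst case, but we do not classify individual learners with $F_1=0$. Validation sets that grow with $n$ are covered by Theorems~\ref{thm:l2} and~\ref{thm:l1} and not by our limit theorems.

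\appendix

\section{Proofs}

Below, $C$ and $c$ are positive constants that do not depend on $n$, $j$ or $t$.

\begin{proof}[Derivation of Equations \eqref{eq:gap} and \eqref{eq:weights}]
Let $\xi$ be the point mass at $t$, and let $S$ contain each of $Z_1,\dots,Z_m$ independently with probability $t$. Then $\psi(Z)$ is the expectation over $S$ of
\[
(1-t)\{U(S\cup\{Z\})-U(S)\}+t\{U(S\cup\{Z,Z'\})-U(S\cup\{Z'\})\}.
\]
Subtracting the same expression for $Z'$ leaves $U(S\cup\{Z\})-U(S\cup\{Z'\})$. Conditioning on $|S|$ and integrating over $t$ gives \eqref{eq:gap}. Equation \eqref{eq:weights} follows from the Beta integral and $A_j(\beta)=\Gamma(j+\beta-1)/(\Gamma(\beta)\Gamma(j))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:l2}]
[Step 1] We derive an exact formula for the noise. The Hoeffding decomposition is
\[
U(z_1,\dots,z_j)=\sum_{T\subseteq[j]}u_{j,|T|}(z_T),
\]
where $u_{j,k}$ is symmetric and integrates to zero in each argument. Here $u_{j,1}=a_j$. Put $v_{j,k}=\binom jk^{1/2}u_{j,k}$, with $v_{j,k}=0$ for $k>j$. Then $\sigma_j^2=\sum_{k\ge1}\|v_{j,k}\|_2^2$, and so $\|g_j\|_2^2=2\|v_{j,1}\|_2^2/j\le2\sigma_j^2/j$.

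A uniform $(j-1)$-subset of $[m]$ contains a given $(k-1)$-set with probability $\pi_{j,k}=\binom{j-1}{k-1}/\binom m{k-1}$. Terms involving neither $Z$ nor $Z'$ cancel in $G_{n,j}$, so
\[
G_{n,j}-g_j=\sum_{k=2}^j\pi_{j,k}\sum_{T\subseteq[m],\,|T|=k-1}\{u_{j,k}(Z,Z_T)-u_{j,k}(Z',Z_T)\}.
\]
Terms with different sets of arguments are orthogonal. Hence, for any real weights $w_j$,
\begin{equation}\label{eq:exact}
\Big\|\sum_jw_j(G_{n,j}-g_j)\Big\|_2^2=2\sum_{k=2}^{n-1}\Big\|\sum_jw_j\sqrt{\lambda_{j,k}}\,v_{j,k}\Big\|_2^2,\qquad\lambda_{j,k}:=\frac kj\,\pi_{j,k}.
\end{equation}

[Step 2] Let $2\le k\le j$. The probabilities $\pi_{j,k}=\binom{m-k+1}{m-j+1}/\binom m{j-1}$ are nonincreasing in $k$. Thus
\[
(k-1)\pi_{j,k}\le\sum_{l=2}^j\pi_{j,l}=\binom m{j-2}\Big/\binom m{j-1}=\frac{j-1}{n-j}.
\]
It follows that $\lambda_{j,k}\le2/(n-j)$. Using \eqref{eq:exact} with a single nonzero weight completes (i).

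[Step 3] For (ii), sums run over $2\le j\le n-1$. We have $\lambda_{j,2}=2(1-1/j)/m$. Set
\[
b_j=q_j\tau_j\sqrt{\lambda_{j,2}},\qquad L_{j,k}=\frac{\lambda_{j,k}}{\lambda_{j,2}}=\frac k2\binom{j-2}{k-2}\Big/\binom{m-1}{k-2}.
\]
We claim that $\sum_jb_jL_{j,k}\le\sum_jb_j$. This is an equality for $k=2$. For $k\ge3$, the sequence $L_{j,k}$ is nondecreasing in $j$, and its average over $j$ is $k/(2(k-1))\le3/4$. For $3\le J\le n-1$ we therefore get
\[
\sum_{j=2}^J\sqrt{1-1/j}\,L_{j,k}\le\tfrac34(J-1)\le\sum_{j=2}^J\sqrt{1-1/j},
\]
where the last step uses $\sqrt{1/2}+\sqrt{2/3}>3/2$. The inequality between the outer terms also holds for $J=2$, since $L_{2,k}=0$. The sequence $q_j\tau_j$ is a nonnegative combination of the indicators of $\{j\le J\}$, which proves the claim.

Omit the indices with $\tau_j=0$, which contribute nothing. By \eqref{eq:exact}, the Cauchy--Schwarz inequality and the claim,
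\[
\nu_n^2\le2\sum_{k\ge2}\Big(\sum_jb_jL_{j,k}\Big)\Big(\sum_jb_j\frac{\|v_{j,k}\|_2^2}{\tau_j^2}\Big)\le2\Big(\sum_jb_j\Big)^2.
\]
This is the stated bound. By \eqref{eq:exact}, equality holds for $P$ uniform on $\{-1,1\}$, $U_1=0$, and $U_j=\tau_j\binom j2^{-1/2}\sum_{i<l\le j}Z_iZ_l$ for $j\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:l1}]
Fix the dataset and index it by $[n]$. Let $f$ be a $[0,1]$-valued function on its $j$-subsets, with average $\bar f>0$. Let $Q$ be the distribution on $j$-subsets proportional to $f$. Put $p_i=Q(i\in S)$ and $p=j/n$. The average of $f(S\cup\{i\})-f(S\cup\{l\})$ over the $(j-1)$-subsets avoiding $i$ and $l$ equals
\begin{equation}\label{eq:tilt}
\bar f\,\frac{\binom nj}{\binom{n-2}{j-1}}(p_i-p_l)=\bar f\,\frac{n(n-1)}{j(n-j)}(p_i-p_l).
\end{equation}

A $\mathrm{Bin}(n,p)$ variable has mode $j$. By Markov's inequality it lies in $\{0,\dots,2j-1\}$ with probability at least $1/2$, so it equals $j$ with probability at least $1/(4j)$. The density of $Q$ with respect to $\mathrm{Ber}(p)^{\otimes n}$ is therefore at most $4j/\bar f$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies, and thus
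\[
\log\frac{4j}{\bar f}\ge\sum_ip_i\log\frac{p_i}p+\sum_i(1-p_i)\log\frac{1-p_i}{1-p}\ge\frac12\Big(\frac1j+\frac1{n-j}\Big)\Big(\sum_i|p_i-p|\Big)^2.
\]
The second step is Pinsker's inequality for the probability vectors $(p_i/j)_i$ and $((1-p_i)/(n-j))_i$, each compared with the uniform distribution on $[n]$.

The average of $|p_i-p_l|$ over $i\ne l$ is at most $(2/n)\sum_i|p_i-p|$. Hence the average absolute value of \eqref{eq:tilt} over pairs is at most
\[
\sqrt8\;\bar f\sqrt{\log(4j/\bar f)}\,\sqrt{\frac1j+\frac1{n-j}}.
\]
This remains true for $\bar f=0$, with the bound read as zero. Apply it to $f=(U-c)_+$ and $f=(U-c)_-$, both of which have $\E\bar f\le\mu$. The function $x\sqrt{\log(4j/x)}$ is increasing and concave on $[0,1]$. Exchangeability, Jensen's inequality and $2\sqrt8<6$ give the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lln}]
By \eqref{eq:weights}, $q_j/q_1=A_j(\beta)r_{n,j}$, where $r_{n,j}=A_{n-j}(\alpha)/A_{n-1}(\alpha)$. We have $r_{n,j}\le C((n-j)/n)^{\alpha-1}$ for all $j$. The product formula also gives $|r_{n,j}-1|\le Cj/n$ for $j\le n/2$.

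Let $p=2$ and $e_j=1$ under (a), and let $p=1$ and $e_j=\sqrt{\log 2j}$ under (b). Theorem~\ref{thm:l2}(i) or Theorem~\ref{thm:l1}, respectively, gives
\begin{equation}\label{eq:dom}
\|G_{n,j}\|_p\le Ce_jj^{-\gamma}\{j^{-1/2}+(n-j)^{-1/2}\}.
\end{equation}
Since $a_j(Z)=\E[G_{n,j}\mid Z]$, taking $n=2j+1$ shows that $A_j(\beta)\|a_j\|_p\le Ce_jj^{\beta-\gamma-3/2}$. This is summable, so $\Phi_\beta$ converges absolutely in $L^p$.

For the large cardinalities, substituting $l=n-j$ in \eqref{eq:dom} yields
\begin{equation}\label{eq:top}
\sum_{j>n/2}\frac{q_j}{q_1}\|G_{n,j}\|_p\le Ce_nn^{\beta-\gamma-\alpha}\sum_{l\le n/2}l^{\alpha-3/2}\le Ce_nn^{\beta-\gamma-\min(\alpha,1/2)}\log n\to0.
\end{equation}
For $j\le n/2$, the norm of $A_j(\beta)r_{n,j}G_{n,j}$ is at most $Ce_jj^{\beta-\gamma-3/2}$. For each fixed $j$, this term tends to $A_j(\beta)g_j$ in $L^2$ by Theorem~\ref{thm:l2}(i). Dominated convergence for series proves the limit.

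Under (a), Theorem~\ref{thm:l2}(i) further gives
\[
\sum_{j\le n/2}A_j(\beta)\|r_{n,j}G_{n,j}-g_j\|_2\le C\sum_{j\le n/2}j^{\beta-\gamma-1}\Big(\frac1{\sqrt n}+\frac{\sqrt j}n\Big)\le Cn^{-1/2+(\beta-\gamma)_+}\log n.
\]
Adding \eqref{eq:top} and $\sum_{j>n/2}A_j(\beta)\|g_j\|_2\le Cn^{\beta-\gamma-1/2}$ gives the rate.

For Data Shapley, $q_1=1/(n-1)$, $A_j(1)=1$ and $\sum_{z\in\D}\psi(z)=U(\D)-U(\emptyset)$. The left side of \eqref{eq:shap} is therefore the average of $(\psi(Z)-\psi(z))/q_1$ over the other $n-1$ points $z$. By exchangeability, it differs by $o(1)$ in $L^1$ from the average of $\Phi_1(Z)-\Phi_1(z)$. Since $\E\Phi_1(Z)=0$, the ordinary law of large numbers gives \eqref{eq:shap}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ties}]
By the preceding proof, almost surely $\sum_jj^{b-1}|g_j|<\infty$ for every $b<\gamma+1/2$. Each $A_j$ is a polynomial. The inequality $|1+w/l|^2\le\exp(2\,\mathrm{Re}\,w/l+|w|^2/l^2)$ gives $|A_j(\beta)|\le Cj^{\mathrm{Re}\,\beta-1}$ locally uniformly in $\beta\in\mathbb C$. Thus $h(\beta)=\sum_jA_j(\beta)g_j$ is almost surely holomorphic on $\mathrm{Re}\,\beta<\gamma+1/2$.

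For a distinguishable pair, let $k$ be the first index with $g_k\ne0$. Since $A_j(1-k)=0$ for $j>k$ and $A_k(1-k)=(-1)^{k-1}$, we have $h(1-k)\ne0$. So $h$ has finitely many zeros in each compact subinterval of $(0,\gamma+1/2)$.

Let $E_\beta$ be the event that the pair is distinguishable and $h(\beta)=0$. Suppose $\Prob(E_\beta)>0$ for uncountably many $\beta$. Then some compact subinterval contains distinct $\beta_1,\beta_2,\dots$ with $\inf_i\Prob(E_{\beta_i})>0$. With positive probability infinitely many $E_{\beta_i}$ occur, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chaos}]
We use three standard facts about Hermite expansions \citep[Chapter 11]{odonnell2014}. The gradients $\nabla F_k$ are orthogonal, with $\|\nabla F_k\|^2=k\|F_k\|^2$. For smooth $f$ with bounded gradient, $\nabla(f_k)=(\nabla f)_{k-1}$. Mehler's formula states that $\E f(\sqrt t\,x+\sqrt{1-t}\,X)=\sum_kt^{k/2}f_k(x)$.

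For $k\ge2$ we have $kt^{k-2}\le2(k-1)t^{k-2}\le2/(1-t)$, so $\sqrt k\,M_k\le\sqrt2\,I_\xi$. Hence $\Lambda$ is a bounded linear operator:
\begin{equation}\label{eq:op}
\|\Lambda F\|^2=\sum_{k\ge2}kM_k^2\|F_k\|^2\le2I_\xi^2\|F\|^2.
\end{equation}

[Step 1] We show that a utility with small fluctuations has small noise. Under $\E_t$, let $J-1\sim\mathrm{Bin}(m,t)$, independently of the data. Then $\sum_jq_jx_j=\int\E_t[x_J]\,d\xi(t)$ for any sequence $x_j$. For an integer $r\ge1$,
\[
\E_tJ^{-r}\le r!\;\E_t\frac1{J(J+1)\cdots(J+r-1)}\le\frac{r!}{((m+1)t)^r}.
\]
By Jensen's inequality, $\E_t(n/J)^a\le C_at^{-a}$ for every $a\ge0$. The same holds for $n-J$, with $1-t$ in place of $t$. By Cauchy--Schwarz, the variable $\Xi=(n/J)^\gamma(n/(n-J))^{1/2}$ satisfies
\begin{equation}\label{eq:xi}
(\E_t\Xi^2)^{1/2}\le Ct^{-\gamma}(1-t)^{-1/2},
\end{equation}
and the right side is $\xi$-integrable.

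Let $W$ be a utility with $\limsup_jj^\gamma\sigma_j(W)\le\eta$. For fixed $t$, $J\to\infty$ in probability. Theorem~\ref{thm:l2}(i), Cauchy--Schwarz, \eqref{eq:xi} and dominated convergence give
\begin{equation}\label{eq:small}
\limsup_nn^{\gamma+1/2}\nu_n(W)\le\limsup_n2\int\E_t[\Xi\,J^\gamma\sigma_J(W)]\,d\xi(t)\le CI_\xi\,\eta,
\end{equation}
where $C$ depends only on $\gamma$.

[Step 2] For a function $h$ on $\R^d$, define $U^h(S)=|S|^{-\gamma}h(|S|^{-1/2}\sum_{z\in S}\phi(z))$. We first treat $h(x)=e^{i\langle\omega,x\rangle}$, applying earlier bounds to real and imaginary parts. For $U^h$ the gap factorizes as
\[
G_{n,j}=j^{-\gamma}\{h(\phi(Z)/\sqrt j)-h(\phi(Z')/\sqrt j)\}\,Y_{n,j},
\]
where $Y_{n,j}$ is the average of $h(j^{-1/2}\sum_{l\in S}\phi(Z_l))$ over the $(j-1)$-subsets $S$ of $[m]$. As $j\to\infty$, $\sqrt j$ times the factor in braces tends to $i\langle\omega,\delta\rangle$ in $L^2$, by dominated convergence.

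Let $\chi(u)=\E\,h(u\phi(Z))=1-u^2|\omega|^2/2+o(u^2)$, and suppose $j/n\to t\in(0,1)$. Two independent uniform $(j-1)$-subsets $S,S'$ satisfy $|S\setminus S'|/j\to1-t$ in probability. Therefore
\begin{align*}
\E Y_{n,j}&=\chi(j^{-1/2})^{j-1}\to e^{-|\omega|^2/2},\\
\E|Y_{n,j}|^2&=\E|\chi(j^{-1/2})|^{2|S\setminus S'|}\to e^{-(1-t)|\omega|^2},\\
\E\big[Y_{n,j}\overline{h(\sqrt t\,X_m)}\big]&=\chi\big(j^{-1/2}-\sqrt{t/m}\big)^{j-1}\chi\big(-\sqrt{t/m}\big)^{m-j+1}\to e^{-(1-t)|\omega|^2/2}.
\end{align*}
Expanding the square shows that $Y_{n,j}-e^{-(1-t)|\omega|^2/2}h(\sqrt t\,X_m)\to0$ in $L^2$. Consequently, whenever $j/n\to t$,
\[
\mathrm{err}_n(j,t):=\big\|n^{\gamma+1/2}(G_{n,j}-g_j)-\langle\delta,K_t(X_m)\rangle\big\|_2\to0,
\]
where the pairing is bilinear and
\[
K_t(x)=t^{-\gamma-1/2}\,i\omega\,\big\{e^{-(1-t)|\omega|^2/2}h(\sqrt t\,x)-e^{-|\omega|^2/2}\big\}=\sum_{k\ge2}t^{k/2-\gamma-1}\nabla h_k(x).
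\]
The last equality is Mehler's formula for $\nabla h=i\omega h$.

[Step 3] We average over cardinalities. The explicit formula gives $|K_t(x)|\le Ct^{-\gamma}(1+|x|)$. So $\Lambda h=\int K_t\,d\xi(t)$ is continuous and grows at most linearly. By Theorem~\ref{thm:l2}(i), $\mathrm{err}_n(J,t)\le C(\Xi+t^{-\gamma})$. For fixed $t$, this error tends to zero in probability because $J/n\to t$. By \eqref{eq:xi}, its mean tends to zero and is dominated by a $\xi$-integrable function. Hence
\begin{equation}\label{eq:trig}
\big\|n^{\gamma+1/2}(G_n-\bar G_n)-\langle\delta,\Lambda h(X_m)\rangle\big\|_2\le\int\E_t\,\mathrm{err}_n(J,t)\,d\xi(t)\to0.
\end{equation}
By linearity, the left side tends to zero for every real trigonometric polynomial $h$. The vector $X_m$ is independent of $(Z,Z')$ and tends to $X$ in law. Since $\E|X_m|^2=d$, the variables $|X_m|^2$ are uniformly integrable. Also $\delta$ has covariance $2I_d$. Both assertions of (i) follow for $U^h$.

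[Step 4] Trigonometric polynomials are dense in Gaussian $L^2$, by uniqueness of the Fourier transform. Given $\eta>0$, choose one with $\|F-h\|\le\eta$. The variables $(V_j-h(X_j))^2$ are uniformly integrable and converge in law to $(F-h)^2(X)$. Thus $W=U-U^h$ has $\limsup_jj^\gamma\sigma_j(W)\le\eta$.

By \eqref{eq:small}, the rescaled centered gaps of $U$ and $U^h$ are asymptotically within $C\eta$ in $L^2$. By \eqref{eq:op}, their proposed limits are within $C\eta$ too. The expected bounded-Lipschitz distance between conditional laws is at most the $L^2$ distance. Letting $\eta\to0$ proves (i).

[Step 5] For exponential $h$, Step 2 shows that $j^{\gamma+1/2}g_j\to i\langle\omega,\delta\rangle e^{-|\omega|^2/2}=\langle\delta,\nabla h_1\rangle$ in $L^2$. The approximation in Step 4, with the first bound of Theorem~\ref{thm:l2}(i), extends this to $U$:
\begin{equation}\label{eq:signal}
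j^{\gamma+1/2}g_j\to\langle\delta,\nabla F_1\rangle\quad\text{in }L^2.
\end{equation}
We have $n^{\gamma+1/2}\bar G_n=\int\E_t[(n/J)^{\gamma+1/2}J^{\gamma+1/2}g_J]\,d\xi(t)$. By \eqref{eq:signal} and the moment bounds of Step 1, the integrand tends to $t^{-\gamma-1/2}\langle\delta,\nabla F_1\rangle$ in $L^2$, and its norm is at most $Ct^{-\gamma-1/2}$. If $M_1<\infty$, dominated convergence gives the limit in (ii). Then $n^{2\gamma+1}s_n^2\to2M_1^2\|F_1\|^2$, and \eqref{eq:rho} follows from (i).

For (iii), put $w_j=n^{\gamma+1/2}q_jj^{-\gamma-1/2}$. By \eqref{eq:weights}, $w_j\asymp1/j$ uniformly for $j\le n/2$. So $\sum_jw_j\to\infty$, while each fixed $w_j$ stays bounded. By \eqref{eq:signal}, the weighted mean $n^{\gamma+1/2}\bar G_n/\sum_jw_j$ tends to $\langle\delta,\nabla F_1\rangle$, which is nonzero in $L^2$. Since $n^{\gamma+1/2}\nu_n$ is bounded by (i), $\rho_n\to1$.
\end{proof}

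\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For $\varepsilon\in(0,1]$, let $U(\emptyset)=0$ and
\begin{equation}\label{eq:hard}
U(z)=1-\frac{\varepsilon(1-z)}2,\qquad U(z_1,\dots,z_j)=1-\frac{1+f_j(z_1,\dots,z_j)}{2j^\gamma}\quad(j\ge2),
\end{equation}
where either $f_j=\cos(j^{-1/2}\sum_iz_i)$ or $f_j=\prod_iz_i$. In both cases $a_j=0$ for $j\ge2$. Condition on $(Z,Z')=(1,-1)$, so that $\bar G_n=\varepsilon q_1$.

[Step 1] If $\alpha>1/2$, take the cosine. The utility has a scaling limit with $\phi(z)=z$ and $F=-\frac12\cos$. By Theorem~\ref{thm:chaos}(i), $n^{\gamma+1/2}(G_n-\varepsilon q_1)$ converges in law to $2\Lambda F(X)$. This variable has mean zero, is nonzero because $F$ is not affine, and does not depend on $\varepsilon$. Since $\beta\ge\gamma+1/2$, we have $n^{\gamma+1/2}q_1\le C$. Thus, for small $\varepsilon$,
\[
\liminf_n\Prob(G_n<0)\ge\Prob(2\Lambda F(X)<-C\varepsilon)>0.
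\]

[Step 2] If $\alpha\le1/2$, take the product. For $j\ge2$, $G_{n,j}$ is $-j^{-\gamma}$ times the average of $\prod_{i\in S}Z_i$ over $|S|=j-1$. These variables are orthogonal, with squared norms $j^{-2\gamma}/\binom m{j-1}$. Since $\beta\ge\gamma+\alpha$, Equation \eqref{eq:weights} gives
\[
q_jj^{-\gamma}\le Cj^{\beta-\gamma-1}(n-j)^{\alpha-1}n^{1-\alpha-\beta}\le Cn^{-\gamma-\alpha}
\]
for all $j$, and $q_{n-1}(n-1)^{-\gamma}\ge cn^{-\gamma-\alpha}$. Using $\sum_{l=1}^{m-1}\binom ml^{-1}=O(1/m)$, we obtain
\[
G_n=\varepsilon q_1-q_{n-1}(n-1)^{-\gamma}\prod_{i\le m}Z_i+o_p(n^{-\gamma-\alpha}).
\]
For small $\varepsilon$ the middle term determines the sign, so $\Prob(G_n<0)\to1/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:alpha}]
For $\beta=1$ we have $q_1=\alpha/(\alpha+m)$, so $(1-q_1)/q_1=m/\alpha$. Theorem~\ref{thm:l2}(ii) with $\tau_j=1/2$ gives $\nu_n\le(1-q_1)/\sqrt m$, which is the upper bound.

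For the lower bound, take \eqref{eq:hard} with the cosine, $\gamma=0$ and $\varepsilon=1$. Then $s_n=q_1/\sqrt2$. Write $u=j^{-1/2}$. Expanding $f_j=\mathrm{Re}\prod_l(\cos u+iz_l\sin u)$ gives
\[
v_{j,2}(z_1,z_2)=\frac12\binom j2^{1/2}\sin^2u\,\cos^{j-2}u\;z_1z_2.
\]
The coefficient is positive for each $j\ge2$ and has a positive limit, so it is bounded below. Keeping only $k=2$ in \eqref{eq:exact} and using $\lambda_{j,2}\ge1/m$ gives $\nu_n\ge c(1-q_1)/\sqrt m$. Thus $\nu_n/s_n\asymp\sqrt m/\alpha$, which proves the last assertion.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:erm}]
We verify the usual expansion of $\hat\theta$ together with a moment bound. Let $R_j$ be the objective on $Z_1,\dots,Z_j$ divided by $j$, let $\hat\theta_j$ be its minimizer, and put $\eta_j=\nabla R_j(\theta^*)$. Let $b$ be the least eigenvalue of $H$. Choose a ball in $\Theta$, with center $\theta^*$ and radius $r$, on which the Hessian of $\ell$ varies by at most $b/4$.

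By Hoeffding's inequality, outside an event of probability $Ce^{-cj}$ we have $\|\nabla^2R_j(\theta^*)-H\|_{\mathrm{op}}\le b/4$ and $|\eta_j|<br/4$. In that case, on the ball,
\[
R_j(\theta)-R_j(\theta^*)\ge-|\eta_j|\,|\theta-\theta^*|+\frac b4|\theta-\theta^*|^2.
\]
The right side is positive on the boundary. By convexity, $\hat\theta_j$ lies inside the ball, $|\hat\theta_j-\theta^*|\le4|\eta_j|/b$ and $\nabla R_j(\hat\theta_j)=0$.

The vector $\eta_j$ is an average of bounded centered vectors plus $O(1/j)$, and $\Theta$ is compact. Hence $\sup_j\E|\sqrt j(\hat\theta_j-\theta^*)|^8<\infty$. With $\phi=\Sigma^{-1/2}\nabla\ell(\theta^*,\cdot)$, a Taylor expansion of $\nabla R_j$ gives
\begin{equation}\label{eq:lin}
\sqrt j(\hat\theta_j-\theta^*)=-H^{-1}\Sigma^{1/2}X_j+o_p(1).
\end{equation}

Since $\nabla R(\theta^*)=0$, the variable $V_j=j(U_j+R(\theta^*))$ satisfies $|V_j|\le Cj|\hat\theta_j-\theta^*|^2$, so its fourth moments are bounded. By \eqref{eq:lin}, $U$ has a scaling limit with $\gamma=1$ and $F(x)=-\frac12x^\top\Sigma^{1/2}H^{-1}\Sigma^{1/2}x$. The only nonconstant Hermite component is $F_2$, and $\nabla F_2(x)=-\Sigma^{1/2}H^{-1}\Sigma^{1/2}x$. Finally, $M_2=\int t^{-1}d\xi$ equals $(\alpha+\beta-1)/(\beta-1)$ for Beta Shapley with $\beta>1$, and $2$ for Data Banzhaf. Theorems~\ref{thm:lln} and~\ref{thm:chaos} give the claims.
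\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:logistic}]
Here $\ell(\theta,z)=\log(1+e^{-y\langle\theta,x\rangle})$ and $\E[yx]=0$. So $\theta^*=0$ and $H=\Sigma=I_2/8$. A nonzero parameter with polar angle $a$ has accuracy
\[
\frac12+\frac12\E[\cos3\vartheta\;\mathrm{sgn}\cos(\vartheta-a)]=\frac12-\frac{\cos3a}{3\pi}.
\]
This function is bounded, invariant under positive scaling of the parameter, and continuous away from zero. By \eqref{eq:lin}, $U$ has a scaling limit with $\gamma=0$ and $F(w)=\frac12+\cos(3\arg w)/(3\pi)$. The function $F$ is not constant, and $F_1=0$ because $\cos3a$ is orthogonal to $\cos a$ and $\sin a$. Equation \eqref{eq:rho} gives $\rho_n\to0$ for $\beta>1/2$.

On a single training point, the fitted parameter is a positive multiple of $yx$. Hence $a_1(z)$ equals $-y\cos(3\vartheta)/(3\pi)$ up to a constant, and it is nonzero. Theorem~\ref{thm:lln} and Proposition~\ref{prop:ties} give the second claim.
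\end{proof}

\end{document}
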